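# Debiased Rank Lasso with Errors of Infinite Mean: Two Folds Fail and Three Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased data-splitting rank Lasso of Yang, Zhao and Li (2026) applies Wilcoxon regression to partial prediction residuals. Ranks need no moments, but the local averages that produce the residuals can be inconsistent under heavy tails. This paper determines what the procedure does in that case. For a regressogram first step, we derive its limiting distribution under every error density of bounded variation, with no tail condition. The number of folds then matters at first order. With two folds, the usual confidence intervals have the nominal level, and the estimator has the oracle variance, if and only if $t\,\mathrm{pr}(|\epsilon|>t)\to0$. Under Cauchy errors a nominal 95% interval has limiting coverage 89.6%, and simultaneous coverage can tend to zero. With three or more folds, the same intervals are asymptotically valid for every error density in the class. The reason is a distribution-free correlation inequality for smoothed ranks of overlapping sums. We also give a variance correction that is asymptotically exact for any number of folds. Finally, for sufficiently heavy tails, splitting loses a power of the sample size while the unsplit estimator attains the oracle variance.

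**Keywords:** Correlation inequality, data splitting, heavy-tailed error, partially linear model, rank regression

## 1. Introduction

Rank methods permit estimation and inference in high-dimensional linear models without moment conditions on the errors. See Wang et al. (2020), Fan et al. (2020) and Cai et al. (2025). Yang et al. (2026) carried this approach over to the partially linear model

$$Y=\mathbf x^{\rm T}\boldsymbol\beta_0+g_0(Z)+\epsilon. \tag{1}$$

They smooth $Y$ and $\mathbf x$ against $Z$ on one half of the sample, apply a debiased rank Lasso to the prediction residuals of the other half, swap the halves and average. When the smoothers converge fast enough, they prove that splitting costs no efficiency, and they note that further folds bring no asymptotic gain.

For local averages, their convergence condition is justified by a moment of order greater than two. Their simulations nevertheless include Cauchy errors, for which an average is no more accurate than a single observation. This raises the question studied here: *what does rank regression on partial prediction residuals do when the errors have no mean?*

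The usual theory of cross-fitting does not answer it. That theory assumes a consistent first step, and a fixed number of folds then affects only higher-order terms (Chernozhukov et al., 2018; Velez, 2026). The robust procedures of Čížek and Čížková (2026) also assume consistency, together with more than five moments. First-order dependence between folds has been found in other nonregular problems. Jiang et al. (2025) find it for treatment effects with proportionally many covariates. Fava (2026) proves a central limit theorem for cross-fitted averages under stability and locality conditions, and estimates the correlation between folds. We know of no earlier result that identifies a number of folds for which the uncorrected rank intervals remain valid however heavy the tails are.

Our first aim is to obtain the limiting distribution without a tail condition, taking the regressogram as the first step. The prediction error of the response need not vanish, and it may diverge. It then interacts with the small prediction error of the covariates, and multiplies the variance by a factor $\rho_N$ that the usual standard error omits.

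Our second aim is to determine the sign of $\rho_N-1$. We prove that $1\le\rho_N\le2$ for two folds, that $3/4\le\rho_N\le1$ for three folds, and that $\rho_N\le1$ for every larger number. Thus three is the smallest number of folds that gives valid inference for all error distributions considered. The upper bound rests on an inequality related to those of Lehmann (1964), Mann and Pirie (1982) and Spurrier (1991) for overlapping signed-rank statistics. Here the ranks are also blurred by the difference of two errors, which requires a further argument.

Section 2 defines the estimator and gives its rate. Section 3 treats individual and simultaneous inference. Section 4 evaluates the results for stable errors and compares splitting with not splitting. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Rank Lasso with $K$ Folds

We observe $N$ independent copies of $(Y,\mathbf x,Z)$, with $\mathbf x\in\mathbb R^p$ and $Z\in[0,1]$. Write $\mathbf m(z)=E(\mathbf x\mid Z=z)$, $\mathbf u=\mathbf x-\mathbf m(Z)$, $\boldsymbol\Sigma=E(\mathbf u\mathbf u^{\rm T})$, $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$ and $q=\|\boldsymbol\beta_0\|_0$. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column and $\|\cdot\|_\infty$ is the largest absolute entry.

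### 2.1 The Estimator

Fix $K\ge2$ and split the indices at random into folds $\mathcal D_1,\dots,\mathcal D_K$ of size $n$. For simplicity let $n=Bk$ with $k$ even, and put $M=(K-1)k$. Limits are taken as $k\to\infty$ through the even integers, with $B$ depending on $k$.

For fold $l$, cut $[0,1]$ into $B$ bins at the order statistics of ranks $M,2M,\dots,(B-1)M$ of $\{Z_i:i\notin\mathcal D_l\}$. Let $\mathcal T_{bl}$ contain the $M$ training indices in bin $b$, and let $\mathcal I_{bl}$ contain the indices of $\mathcal D_l$ in that bin. The partial prediction residuals are

$$\widehat Y_i=Y_i-M^{-1}\sum_{i'\in\mathcal T_{bl}}Y_{i'},\qquad \widehat{\mathbf x}_i=\mathbf x_i-M^{-1}\sum_{i'\in\mathcal T_{bl}}\mathbf x_{i'},\qquad i\in\mathcal I_{bl}. \tag{2}$$

Set $e_i(\boldsymbol\beta)=\widehat Y_i-\widehat{\mathbf x}_i^{\rm T}\boldsymbol\beta$, and define the loss and the score by

$$Q_l(\boldsymbol\beta)=n^{-2}\sum_{i,i'\in\mathcal D_l}|e_i(\boldsymbol\beta)-e_{i'}(\boldsymbol\beta)|,$$

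$$\mathbf S_l(\boldsymbol\beta)=n^{-2}\sum_{i,i'\in\mathcal D_l}(\widehat{\mathbf x}_i-\widehat{\mathbf x}_{i'})\,\mathrm{sign}\{e_i(\boldsymbol\beta)-e_{i'}(\boldsymbol\beta)\}.$$

The rank Lasso $\widehat{\boldsymbol\beta}^{(l)}$ minimizes $Q_l(\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1$.

### 2.2 Rates of Convergence

We use the following conditions.

**(C1)** The error $\epsilon$ is independent of $(\mathbf x,Z)$ and has a fixed density $f$ of bounded variation.

**(C2)** The density of $Z$ is bounded away from zero on $[0,1]$. The function $g_0$ and the components of $\mathbf m$ are Lipschitz with a fixed constant. Given $Z$, each component of $\mathbf u$ is sub-Gaussian with a fixed parameter.

**(C3)** The matrix $\boldsymbol\Sigma$ is positive definite, and $\log p$, $q$ and $\|\boldsymbol\Theta\|_1$ are at most $N^{o(1)}$.

**(C4)** $B\asymp N^\kappa$ with $1/4<\kappa<1/2$, and $C_0\{\log(pN)/N\}^{1/2}\le\lambda\le N^{-1/2+o(1)}$ for a sufficiently large constant $C_0$.

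Condition (C1) holds for every bounded unimodal density. It imposes neither symmetry nor a rate of tail decay. Condition (C3) allows $p$ to grow faster than any power of $N$, although it restricts $q$ more than Yang et al. (2026) do. The range of $\kappa$ in (C4) is the one in which the regressogram would converge faster than $N^{-1/4}$ under light tails.

Let $f^*$ be the density of $\epsilon-\epsilon'$, where a prime denotes an independent copy. Let $\xi$ be the average of $M$ independent errors. The slope of the score is governed by

$$J_N=B^{-1}f^*(0)+(1-B^{-1})\,Ef^*(\xi-\xi'). \tag{3}$$

The two terms come from pairs in the same bin and pairs in different bins. The relevant tail condition is the one in Feller's weak law of large numbers:

$$t\,\mathrm{pr}(|\epsilon|>t)\to0\qquad(t\to\infty). \tag{4}$$

It is strictly weaker than $E|\epsilon|<\infty$.

**Lemma 1** *Under (C1) and (C4), $f^*(0)/B\le J_N\le f^*(0)$. Moreover, $J_N\to f^*(0)$ if and only if (4) holds, and $\liminf J_N>0$ if and only if $t\,\mathrm{pr}(|\epsilon|>t)$ is bounded.*

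**Theorem 2** *Under (C1)–(C4), with probability tending to one, for every $l$,*

$$\|\widehat{\boldsymbol\beta}^{(l)}-\boldsymbol\beta_0\|_2\le\|\boldsymbol\Theta\|_1\sqrt q\,\lambda/J_N,\qquad \|\widehat{\boldsymbol\beta}^{(l)}-\boldsymbol\beta_0\|_1\le4\|\boldsymbol\Theta\|_1q\lambda/J_N.$$

The near-oracle rate therefore survives Cauchy tails, and consistency survives all tails.

## 3. Statistical Inference without Moment Conditions

Write $\widehat e_i=e_i(\widehat{\boldsymbol\beta}^{(l)})$ for $i\in\mathcal D_l$. Given a kernel $\mathcal K$, a bandwidth $h$ and an estimator $\widehat{\boldsymbol\Theta}$ with columns $\widehat{\boldsymbol\theta}_j$, put

$$\widehat J=\frac1{Kn^2h}\sum_l\sum_{i\ne i'\in\mathcal D_l}\mathcal K\Big(\frac{\widehat e_i-\widehat e_{i'}}h\Big),\qquad \widehat{\boldsymbol\beta}^{\rm d}=\frac1K\sum_l\Big\{\widehat{\boldsymbol\beta}^{(l)}+\frac{\widehat{\boldsymbol\Theta}^{\rm T}\mathbf S_l(\widehat{\boldsymbol\beta}^{(l)})}{4\widehat J}\Big\}.$$

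Let $\widehat{\boldsymbol\Sigma}$ be the average over folds of the sample covariance matrices of the $\widehat{\mathbf x}_i$, and define

$$\widehat\omega_j^2=\widehat{\boldsymbol\theta}_j^{\rm T}\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\theta}_j/(12\widehat J^2),\qquad T_j=\sqrt N(\widehat\beta_j^{\rm d}-\beta_{0,j})/\widehat\omega_j.$$

These are the estimator and standard error of Yang et al. (2026), up to the immaterial use of $n^2$ for $n(n-1)$.

**(C5)** $\mathcal K$ is a Lipschitz density supported on $[-1,1]$, and $h\asymp N^{-a}$ with $0<a<1/2-\kappa$. Also, $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_1=O_p(N^{-c})$ for some $c>0$.

The last requirement concerns the covariates alone. For a fixed design distribution it is met by $\widehat{\boldsymbol\Sigma}^{-1}$.

Let $G(t)=2\,\mathrm{pr}(\epsilon-\epsilon'\le t)-1$ and $\psi_N(t)=EG(t-\xi)$. Let $\xi^\circ$ be an average of $M$ errors that shares exactly $M-k$ of them with $\xi$. Define

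$$v_N=3E\psi_N^2(\xi),\qquad w_N=3E\{\psi_N(\xi)\psi_N(\xi^\circ)\},\qquad \rho_N=1+\frac{v_N-Kw_N}{K-1}. \tag{5}$$

For $i\in\mathcal D_l$, let $\phi_i=n^{-1}\sum_{i'\in\mathcal D_l}\mathrm{sign}\{e_i(\boldsymbol\beta_0)-e_{i'}(\boldsymbol\beta_0)\}$ be its centered rank, and put

$$W_i=\phi_i-M^{-1}\sum_{(b,l'):\,i\in\mathcal T_{bl'}}\ \sum_{i'\in\mathcal I_{bl'}}\phi_{i'}. \tag{6}$$

The second term records the use of observation $i$ for training. Define $\widehat W_i$ in the same way from the residuals $\widehat e_i$, and set $\widehat\rho=3N^{-1}\sum_i\widehat W_i^2$.

**Lemma 3** *Under (C1)–(C5), there is $c>0$ such that $\widehat J/J_N-1$ and $\widehat\rho-\rho_N$ are $O_p(N^{-c})$, and*

$$\Big\|\sqrt NJ_N(\widehat{\boldsymbol\beta}^{\rm d}-\boldsymbol\beta_0)-\frac1{2\sqrt N}\sum_i\boldsymbol\Theta\mathbf u_iW_i\Big\|_\infty=O_p(N^{-c}), \tag{7}$$

$$\Big\|\frac3N\sum_iW_i^2E(\mathbf u_i\mathbf u_i^{\rm T}\mid Z_i)-\rho_N\boldsymbol\Sigma\Big\|_\infty=O_p(N^{-c}). \tag{8}$$

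The usual standard error is thus large enough exactly when $w_N\ge v_N/K$. With two folds the training samples are disjoint, so $w_N=0$. With three folds they share half their observations, and a correlation of $1/3$ is needed. The next lemma supplies it.

**Lemma 4** *(i) Let $X_1,X_2,X_3$ be independent with any common distribution, and let $\psi(t)=EG(t-X_1-X_2)$. Then*

$$E\psi^2(X_1+X_2)\le3E\{\psi(X_1+X_2)\psi(X_1+X_3)\}.$$

*(ii) If $K=2$, then $\rho_N=1+v_N\in[1,2]$. If $K\ge3$, then $K/(K-1)^2\le\rho_N\le1$.*

*(iii) We have $v_N\to0$ if and only if (4) holds. If $t\,\mathrm{pr}(|\epsilon|>t)\to\infty$, then $v_N\to1$.*

### 3.1 Inference for Individual Coefficients

**Theorem 5** *Under (C1)–(C5), for each $j$,*

$$T_j/\sqrt{\rho_N}\xrightarrow{d}\mathcal N(0,1),\qquad T_j/\sqrt{\widehat\rho}\xrightarrow{d}\mathcal N(0,1),\qquad 12J_N^2\widehat\omega_j^2/\Theta_{jj}\xrightarrow{p}1.$$

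Let $z=\Phi^{-1}(1-\alpha/2)$. The usual interval is $\widehat\beta_j^{\rm d}\pm z\widehat\omega_j/\sqrt N$. By Theorem 5, multiplying its half-length by $\widehat\rho^{1/2}$ gives asymptotically exact coverage for every $K$ and every $f$ satisfying (C1).

Our main result concerns the interval without this correction. Write $\omega_j^2=\Theta_{jj}/[12\{f^*(0)\}^2]$ for the asymptotic variance of the oracle rank estimator, which knows the nuisance functions.

**Theorem 6** *Assume (C1)–(C5).*

*(i) If $K\ge3$, then $\liminf\mathrm{pr}(|T_j|\le z)\ge1-\alpha$. If $K=3$, then also $\limsup\mathrm{pr}(|T_j|\le z)\le2\Phi(2z/\sqrt3)-1$.*

*(ii) If $K=2$, the following are equivalent:*

- *condition (4) holds;*
- *$\mathrm{pr}(|T_j|\le z)\to1-\alpha$;*
- *$\sqrt N(\widehat\beta_j^{\rm d}-\beta_{0,j})/\omega_j\xrightarrow{d}\mathcal N(0,1)$.*

*When they fail, the lower limit of the coverage is below $1-\alpha$. If $t\,\mathrm{pr}(|\epsilon|>t)\to\infty$, the coverage tends to $2\Phi(z/\sqrt2)-1$, the smallest possible value.*

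At the nominal 95% level, the limiting coverage lies between 83.4% and 95% with two folds, and between 95% and 97.7% with three.

**Remark 7** *Monotonicity of $\psi$ is not enough for Lemma 4. For normal $X_i$, the correlation between $I(X_1+X_2>t)$ and $I(X_1+X_3>t)$ tends to zero as $t\to\infty$. The proof uses two features of Wilcoxon regression: residuals are ranked against their own distribution, and errors enter through differences.*

### 3.2 Simultaneous Inference

Let $\mathcal G\subseteq\{1,\dots,p\}$ be nonempty, and let $\overline c_{\mathcal G}(\alpha)$ be the studentized multiplier bootstrap critical value of Yang et al. (2026). It is the $(1-\alpha)$-quantile of the largest absolute coordinate, over $\mathcal G$, of a standardized Gaussian vector with the correlations of $\widehat{\boldsymbol\Theta}^{\rm T}\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Theta}$. Let $\mathcal M$ be the corresponding Gaussian maximum for the correlations of $\boldsymbol\Theta$, and put $T_{\mathcal G}=\max_{j\in\mathcal G}|T_j|$.

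**Theorem 8** *Assume (C1)–(C5).*

*(i) For every $K\ge2$, $\mathrm{pr}\{T_{\mathcal G}\le\widehat\rho^{1/2}\,\overline c_{\mathcal G}(\alpha)\}\to1-\alpha$.*

*(ii) If $K\ge3$, then $\liminf\mathrm{pr}\{T_{\mathcal G}\le\overline c_{\mathcal G}(\alpha)\}\ge1-\alpha$.*

*(iii) If $K=2$ and $E\mathcal M\to\infty$, then $\mathrm{pr}\{T_{\mathcal G}\le\overline c_{\mathcal G}(\alpha)\}\to0$ along every subsequence on which $v_N$ is bounded away from zero. Such a subsequence exists whenever (4) fails.*

## 4. Numerical Illustration with Stable Errors

### 4.1 Cauchy Errors

For Cauchy errors the constants are dilogarithms. Put $\Lambda(x)=12\pi^{-2}\sum_{r\ge1}(-1)^{r-1}x^r/r^2$.

**Proposition 9** *For Cauchy errors, $J_N\to f^*(0)/2$, $v_N=1-\Lambda(1/2)$, and*

$$\rho_N=\frac{K\Lambda\{K/(2K-2)\}-\Lambda(1/2)}{K-1}.$$

Table 1 evaluates this formula. The efficiency relative to the oracle is $1/(4\rho_N)$. Passing from two folds to three restores validity and reduces the variance by 38%.

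| $K$ | $\rho_N$ | Coverage of the usual 95% interval | Efficiency |
|---|---|---|---|
| 2 | 1.455 | 0.896 | 0.172 |
| 3 | 0.900 | 0.961 | 0.278 |
| 5 | 0.696 | 0.981 | 0.359 |
| 10 | 0.605 | 0.988 | 0.413 |

Table 1: Limiting Values under Cauchy Errors, Computed from Proposition 9.

### 4.2 Heavier Tails and the Unsplit Estimator

Now let $\epsilon$ be symmetric stable with index $\nu<1$. For comparison, cut the whole sample into $B$ bins of equal count, subtract the bin means from $Y$ and $\mathbf x$, and let $\widetilde{\boldsymbol\beta}$ minimize the unpenalized Wilcoxon loss over all pairs. This is alignment by block means in the sense of Hodges and Lehmann (1962).

**Theorem 10** *Assume (C1)–(C5), with $p$ and the distribution of $(\mathbf x,Z)$ fixed. If $(1-\nu)(1-\kappa)>2\kappa$, then*

$$\frac{\sqrt N(\widetilde\beta_j-\beta_{0,j})}{\omega_j}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\sqrt N(\widehat\beta^{\rm d}_j-\beta_{0,j})}{B\sqrt{\rho_N}\,\omega_j}\xrightarrow{d}\mathcal N(0,1).$$

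The condition holds for small $\nu$ whenever $\kappa<1/3$. Splitting then multiplies the error by a factor of order $B\gg N^{1/4}$. The bin means are so dispersed that different bins hardly overlap. Without splitting, comparisons between bins nearly cancel, because the covariate residuals sum to zero in each bin. Prediction residuals do not have this cancellation.

## 5. Discussion

With a regressogram first step, the conclusion that two-fold splitting is free holds exactly up to Feller's condition (4). Beyond that boundary, three folds are necessary and sufficient for the usual intervals to be valid.

The results are asymptotic for each fixed error density, and they concern a common regressogram for $Y$ and $\mathbf x$. They do not contradict the theorems of Yang et al. (2026), which assume a consistent first step. Nor do they describe the simulations in that paper, which use different smoothers for $Y$ and $\mathbf x$. A robust first step can avoid the inconsistency altogether. Whether three folds suffice for every kernel smoother remains open.

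## Appendix A. Technical Details

The positive constants $C$ and $c$ may change from line to line. We write $X\prec a_N$ if $X=O_p(N^\tau a_N)$ for every $\tau>0$. For vectors, matrices and families indexed by observations or bins, stochastic bounds refer to the largest absolute entry. By (C3), union bounds over these indices in exponential inequalities cost only $N^{o(1)}$.

### A.1 Preliminaries

**Inequalities for differences.** Let $V,V'$ be independent and identically distributed. For any interval $I$ of length $y>0$,

$$\mathrm{pr}(V-V'\in I)\le2\,\mathrm{pr}(|V-V'|\le y). \tag{9}$$

Indeed, both $\varphi(t)=(1-|t|/y)_+$ and the law of $V-V'$ have nonnegative Fourier transforms. Hence $E\varphi(V-V'-s)$ is largest at $s=0$. The indicator of $I$ is at most $2\varphi(\cdot-s)$, where $s$ is its midpoint, which proves (9). See Alon and Yuster (1995) for inequalities of this type.

The function $f^*(t)=\int f(s+t)f(s)\,ds$ is Lipschitz, with derivative $f^{*\prime}(t)=\int f(s-t)\,df(s)$ almost everywhere. Both functions are integrable and of bounded variation. Therefore

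$$\bar f(t)=\sup_{|s-t|\le1}\{f^*(s)+|f^{*\prime}(s)|\}$$

has summable suprema over the cells of any regular grid. Choose $y_0>0$ with $f^*\ge f^*(0)/2$ on $[-y_0,y_0]$. Summing (9) over a grid gives

$$E\bar f(V-V')\le C\,\mathrm{pr}(|V-V'|\le y_0)\le CEf^*(V-V'), \tag{10}$$

with constants depending only on $f$. The Cauchy–Schwarz inequality gives

$$Ef^*(t-V)=\int f(s+t)\,Ef(s+V)\,ds\le\{f^*(0)Ef^*(V-V')\}^{1/2}. \tag{11}$$

**Permutations and matchings.** Let $\sigma$ be a uniform permutation of $R$ items, let $|a_{rs}|\le1$, and put $X=\sum_ra_{r\sigma(r)}$ and $A=R^{-1}\sum_{r,s}|a_{rs}|$. Proposition 1.1 of Chatterjee (2007), applied to positive and negative parts, yields

$$\mathrm{pr}\{|X-EX|\ge C(\sqrt{At}+t)\}\le4e^{-t}. \tag{12}$$

The pairs in a set of even size $R$ can be partitioned into $R-1$ perfect matchings. Functions of pairs of independent variables are independent within a matching. Consequently, the variance of their sum over all pairs is at most $R$ times the sum of their variances.

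**The bins.** A probability integral transform preserves the procedure and the Lipschitz conditions, so take $Z$ uniform. Put $\Delta=B/\sqrt N$ and $\mathcal I^\circ_{bl}=\mathcal I_{bl}\cap\bigcap_{l'\ne l}\mathcal T_{bl'}$.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, every bin endpoint is within $O_p(N^{-1/2})$ of the corresponding multiple of $1/B$. Moreover, the count of a fold in any interval is $n$ times its length plus $O_p(\sqrt N)$. Thus, for $l\ne l'$,

$$|\mathcal I_{bl}|,\ |\mathcal I^\circ_{bl}|=k+O_p(k\Delta),\qquad |\mathcal T_{bl}\cap\mathcal T_{bl'}|=M-k+O_p(k\Delta). \tag{13}$$

We work on the event, of probability tending to one, that the endpoint errors are at most $1/(3B)$ and the errors in (13) are at most $k/2$.

Let $\xi_{bl}$ and $\bar{\mathbf u}_{bl}$ be the averages of $\epsilon_i$ and $\mathbf u_i$ over $\mathcal T_{bl}$. For $i\in\mathcal I_{bl}$, (2) gives

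$$e_i:=e_i(\boldsymbol\beta_0)=\epsilon_i-\xi_{bl}+r_i,\qquad \widehat{\mathbf x}_i=\mathbf u_i-\bar{\mathbf u}_{bl}+\boldsymbol\mu_i. \tag{14}$$

Here $r_i$ and $\boldsymbol\mu_i$ depend only on the $Z$'s and are bounded by $C/B$. In particular, $\phi_i$ and $W_i$ depend only on the $Z$'s and the errors. Sub-Gaussian bounds give

$$L:=1\vee\max_i\|\widehat{\mathbf x}_i\|_\infty\prec1,\qquad \widehat{\mathbf x}_i-\mathbf u_i\prec N^{-1/4},\qquad \widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\prec N^{-1/4}.$$

### A.2 Proof of Lemma 1

**Proof** The density $f^*$ is continuous and vanishes at infinity. It has a strict maximum at zero, since $f^*(0)-f^*(t)=\|f(\cdot+t)-f\|_2^2/2$. This proves the bounds on $J_N$. It also shows that $J_N\to f^*(0)$ exactly when $\xi-\xi'\to0$ in probability.

By symmetrization and Feller (1971, Section VII.7), the latter convergence is equivalent to (4). Restricting $M$ to an arithmetic progression does not matter, because a bounded number of extra summands is negligible.

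Put $D=\epsilon-\epsilon'$. By symmetrization, $t\,\mathrm{pr}(|D|>t)$ is bounded, or tends to infinity, exactly when $t\,\mathrm{pr}(|\epsilon|>t)$ does. If it is bounded, truncation at $AM$ gives

$$\mathrm{pr}(|\xi-\xi'|>A)\le M\,\mathrm{pr}(|D|>AM)+\frac{E\{D^2I(|D|\le AM)\}}{A^2M}\le\frac CA.$$

Then (9) bounds $\mathrm{pr}(|\xi-\xi'|\le y_0)$, and hence $J_N$, away from zero.

Conversely, an interval of length $2yM$ misses one of the two tails of $D$ beyond $\pm yM$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) therefore gives, for every $y>0$,

$$\mathrm{pr}(|\xi-\xi'|\le y)\le C\{M\,\mathrm{pr}(|D|>yM)\}^{-1/2}. \tag{15}$$

If $t\,\mathrm{pr}(|D|>t)$ is unbounded, (10) and (15) imply $\liminf J_N=0$. ■

### A.3 Proof of Theorem 2

**Proof** Fix $l$ and omit it from the bin subscripts. Let $\mathcal F$ be generated by all covariates and by the errors outside $\mathcal D_l$, and write $E_*$ for expectation given $\mathcal F$. Let $b(i)$ be the bin of $i$ and put $\mathbf d_{ii'}=\widehat{\mathbf x}_i-\widehat{\mathbf x}_{i'}$. Set

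$$\eta=(1/2-\kappa)/8,\qquad \delta=N^{\eta-1/2}/J_N.$$

Then $\Delta\asymp N^{-8\eta}$, $\delta\le CN^{-7\eta}$ and $B^{-1/4}\le CN^{-2\eta}$.

*Step 1: the slope.* Define

$$J=B^{-2}\sum_{b,b'}f^*(\xi_b-\xi_{b'}),\qquad \mathbf A=n^{-2}\sum_{i,i'}\mathbf d_{ii'}\mathbf d_{ii'}^{\rm T}f^*(\xi_{b(i)}-\xi_{b(i')}).$$

We claim that

$$J/J_N=1+O_p(B^{-1/4}),\qquad \mathbf A-2J_N\boldsymbol\Sigma\prec J_NN^{-2\eta}. \tag{16}$$

Given the covariates, the $\xi_b$ are independent copies of $\xi$, so $EJ=J_N$. The variance formula for a U-statistic, (11) and $J_N\ge f^*(0)/B$ give

$$\mathrm{var}(J)\le C(B^{-1}J_N^{3/2}+B^{-2}J_N)\le CB^{-1/2}J_N^2.$$

This proves the first claim.

Let $\boldsymbol\Sigma_b$ be the average of $E(\mathbf u_i\mathbf u_i^{\rm T}\mid Z_i)$ over $\mathcal I_b$. By Bernstein's inequality, the average of $\mathbf d_{ii'}\mathbf d_{ii'}^{\rm T}$ over $\mathcal I_b\times\mathcal I_{b'}$ differs from $\boldsymbol\Sigma_b+\boldsymbol\Sigma_{b'}$ by a term $\prec N^{-1/4}$. With (13), this gives

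$$\mathbf A-2\sum_b\chi_b\boldsymbol\Sigma_b\prec J(N^{-1/4}+\Delta),\qquad \chi_b=B^{-2}\sum_{b'}f^*(\xi_b-\xi_{b'}).$$

Given the $Z$'s, the weights $\chi_b$ are exchangeable and sum to $J$. Applying (11) to the empirical law of the $\xi_b$ and using $f^*(0)\le BJ$ shows that $\chi_b\le JB^{-1/2}$. Conditional also on their unordered values, (12) gives

$$\sum_b\chi_b\boldsymbol\Sigma_b-JB^{-1}\sum_b\boldsymbol\Sigma_b\prec JB^{-1/4}.$$

Finally, $B^{-1}\sum_b\boldsymbol\Sigma_b-\boldsymbol\Sigma\prec\Delta$ by (13). This proves (16).

*Step 2: uniform linearity.* For $i\ne i'$ in bins $b,b'$, the density of $e_i-e_{i'}$ given $\mathcal F$ is $f_{ii'}(t)=f^*(t+\xi_b-\xi_{b'}-r_i+r_{i'})$. For $|t|\le1/2$,

$$f_{ii'}(t)\le\bar f(\xi_b-\xi_{b'}),\qquad |f_{ii'}(t)-f^*(\xi_b-\xi_{b'})|\le(|t|+C/B)\bar f(\xi_b-\xi_{b'}). \tag{17}$$

By (10), the average of $\bar f(\xi_{b(i)}-\xi_{b(i')})$ over pairs is at most $CJ$.

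Let $\mathbf U(\boldsymbol\gamma)=\mathbf S_l(\boldsymbol\beta_0+\boldsymbol\gamma)-\mathbf S_l(\boldsymbol\beta_0)$. Uniformly over $\|\boldsymbol\gamma\|_1\le\delta$,

$$E_*\mathbf U(\boldsymbol\gamma)=-\frac2{n^2}\sum_{i\ne i'}\mathbf d_{ii'}\int_0^{\mathbf d_{ii'}^{\rm T}\boldsymbol\gamma}f_{ii'}(t)\,dt=-2\mathbf A\boldsymbol\gamma+O\{L^2\delta(L\delta+B^{-1})J\}.$$

By (16), this equals $-4J_N\boldsymbol\Sigma\boldsymbol\gamma$ up to a term $\prec N^{-1/2-\eta}$.

For the fluctuation we use Maurey's sampling argument. Let $s=\lceil N^{4\eta}\rceil$, and form a net from all averages of $s$ vectors, each equal to zero or to $\pm\delta$ times a coordinate vector. Its log-cardinality is $\prec N^{4\eta}$. Represent $\boldsymbol\gamma$ as the mean of such a random vector and sample it $s$ times. Hoeffding's inequality shows that some net point $\boldsymbol\gamma'$ satisfies

$$\max_{i,i'}|\mathbf d_{ii'}^{\rm T}(\boldsymbol\gamma-\boldsymbol\gamma')|\le\varepsilon:=2\delta L\{2\log(4n)/s\}^{1/2}\prec\delta N^{-2\eta}.$$

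It follows that

$$\|\mathbf U(\boldsymbol\gamma)-\mathbf U(\boldsymbol\gamma')\|_\infty\le R(\boldsymbol\gamma'):=\frac{4L}{n^2}\sum_{i\ne i'}I(|e_i-e_{i'}-\mathbf d_{ii'}^{\rm T}\boldsymbol\gamma'|\le\varepsilon).$$

By (17), $E_*R(\boldsymbol\gamma')\le CL\varepsilon J\prec N^{-1/2-\eta}$.

The pair terms of $\mathbf U(\boldsymbol\gamma')$ and $R(\boldsymbol\gamma')$ are bounded by $4L$, and they are nonzero with conditional probability at most $C(L\delta+\varepsilon)$. Apply Bernstein's inequality within each matching, with a union bound over matchings, coordinates and net points. Both quantities deviate from their conditional means by a term

$$\prec(\delta N^{4\eta-1})^{1/2}+N^{4\eta-1}\le CN^{-1/2-\eta}.$$

Combining these bounds,

$$\sup_{\|\boldsymbol\gamma\|_1\le\delta}\|\mathbf S_l(\boldsymbol\beta_0+\boldsymbol\gamma)-\mathbf S_l(\boldsymbol\beta_0)+4J_N\boldsymbol\Sigma\boldsymbol\gamma\|_\infty\prec N^{-1/2-\eta}. \tag{18}$$

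*Step 3: the score at the truth.* We have $\mathbf S_l(\boldsymbol\beta_0)=2n^{-1}\sum_i\widehat{\mathbf x}_i\phi_i$. To bound the contribution of $\boldsymbol\mu_i$, define $\phi_i'$ by setting every $r_i$ to zero. Since $f^*$ is bounded, $E_*|\phi_i-\phi_i'|\le C/B$. Hence

$$n^{-1}\sum_i\boldsymbol\mu_i(\phi_i-\phi_i')=O_p(B^{-2}).$$

Let $\bar{\boldsymbol\mu}_b$ be the average of $\boldsymbol\mu_i$ over $\mathcal I_b$. It is the difference between the averages of $\mathbf m(Z_i)$ over $\mathcal I_b$ and $\mathcal T_b$. Given the endpoints and bin memberships, the $Z$'s interior to a bin are independent and uniform on it. Hoeffding's inequality gives $\bar{\boldsymbol\mu}_b\prec B^{-1}k^{-1/2}$.

Given $\mathcal F$, the $\phi_i'$ are exchangeable within $\mathcal I_b$. Thus (12) gives $\sum_{i\in\mathcal I_b}(\boldsymbol\mu_i-\bar{\boldsymbol\mu}_b)\phi_i'\prec k^{1/2}/B$. Summing over bins, $n^{-1}\sum_i\boldsymbol\mu_i\phi_i'\prec(BN)^{-1/2}$. Since $\kappa>1/4$,

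$$\mathbf S_l(\boldsymbol\beta_0)=\frac2n\sum_{i\in\mathcal D_l}(\mathbf u_i-\bar{\mathbf u}_{b(i)})\phi_i+O_p(N^{-1/2-c}). \tag{19}$$

Given the $Z$'s and all errors, the leading term is a linear combination of independent centered $\mathbf u_i$, with coefficients at most $4/n$ in absolute value. Therefore $\|\mathbf S_l(\boldsymbol\beta_0)\|_\infty\le\lambda/4$ with probability tending to one, if $C_0$ is large.

*Step 4: conclusion.* Integrating (18) along a segment gives, with probability tending to one and for all $\|\boldsymbol\gamma\|_1\le\delta$,

$$Q_l(\boldsymbol\beta_0+\boldsymbol\gamma)-Q_l(\boldsymbol\beta_0)\ge2J_N\boldsymbol\gamma^{\rm T}\boldsymbol\Sigma\boldsymbol\gamma-\lambda\|\boldsymbol\gamma\|_1/2.$$

If such a $\boldsymbol\gamma$ does not increase the penalized loss, then

$$2J_N\boldsymbol\gamma^{\rm T}\boldsymbol\Sigma\boldsymbol\gamma+\lambda\|\boldsymbol\gamma\|_1/2\le2\lambda\sqrt q\,\|\boldsymbol\gamma\|_2.$$

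Since $\lambda_{\min}(\boldsymbol\Sigma)\ge1/\|\boldsymbol\Theta\|_1$, it satisfies both bounds of the theorem. The resulting $\ell_1$ bound is $o(\delta)$. Convexity therefore excludes minimizers outside the ball of radius $\delta$. ■

### A.4 Proof of Lemma 3

**Proof** *The slope estimate.* First evaluate the kernel estimate of one fold at $\boldsymbol\beta_0$. By (13) and (17), its conditional mean is $J\{1+O_p(h+B^{-1}+\Delta)\}$. The matching bound gives conditional variance at most $CJ/(nh)\le CJ^2B/(nh)$.

By Theorem 2, $\varepsilon_0:=\max_i|\widehat e_i-e_i|\prec\Delta$, so $\varepsilon_0/h=O_p(N^{-c})$. With probability tending to one, replacing $e_i$ by $\widehat e_i$ changes the estimate by at most

$$\frac{C\varepsilon_0}h\cdot\frac1{n^2h}\sum_{i\ne i'}I(|e_i-e_{i'}|\le2h).$$

The second factor has conditional mean at most $CJ$. Together with (16), this proves $\widehat J/J_N=1+O_p(N^{-c})$.

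*The expansion.* Put $\widehat{\boldsymbol\gamma}_l=\widehat{\boldsymbol\beta}^{(l)}-\boldsymbol\beta_0$. By (18), the error of the debiased estimator from fold $l$ is

$$\{\mathbf I-(J_N/\widehat J)\widehat{\boldsymbol\Theta}^{\rm T}\boldsymbol\Sigma\}\widehat{\boldsymbol\gamma}_l+\widehat{\boldsymbol\Theta}^{\rm T}\{\mathbf S_l(\boldsymbol\beta_0)+O_p(N^{-1/2-c})\}/(4\widehat J).$$

The first matrix is $O_p(N^{-c})$ entrywise, and $\sqrt NJ_N\|\widehat{\boldsymbol\gamma}_l\|_1\prec1$. The average over $l$ of the leading terms in (19) is exactly $2N^{-1}\sum_i\mathbf u_iW_i$. This proves (7).

*The variance.* Let $H_N(t)=2\,\mathrm{pr}(\epsilon-\xi\le t)-1$, with $\epsilon$ independent of $\xi$. This function has Lipschitz constant $2\sup f$, and

$$EH_N^2(\epsilon-\xi)=1/3,\qquad EH_N(\epsilon-t)=-\psi_N(t). \tag{20}$$

Apply the DKW inequality to the errors in each $\mathcal I_{bl}$, and then to $\xi_{1l},\dots,\xi_{Bl}$. With (13), this shows that the empirical distribution function of $\epsilon_i-\xi_{b(i)l}$ over $\mathcal D_l$ is uniformly within $O_p(N^{-c})$ of $(1+H_N)/2$.

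Both $e_i$ and $\widehat e_i$ are within $O_p(N^{-c})$ of these variables. Hence their centered ranks equal $H_N(\epsilon_i-\xi_{bl})+O_p(N^{-c})$. By Hoeffding's inequality and (20), the averages of these ranks over $\mathcal I_{bl}$ equal $-\psi_N(\xi_{bl})+O_p(N^{-c})$. Thus, for $i\in\mathcal I^\circ_{bl}$, both $W_i$ and $\widehat W_i$ are within $O_p(N^{-c})$ of

$$W_i^0=H_N(\epsilon_i-\xi_{bl})+\frac1{K-1}\sum_{l'\ne l}\psi_N(\xi_{bl'}).$$

The remaining indices form a fraction $O_p(\Delta)$, and all weights are bounded by 3, so those indices can be ignored.

Let $\zeta(s)$ be three times the covariance of $\psi_N$ at two averages that share $s$ of their $M$ errors. Since $E\psi_N(\xi)=0$, the decomposition of Hoeffding (1948) gives

$$\zeta(s)=\sum_{r\ge1}\binom sr\sigma_r^2,\qquad \zeta(M)=v_N,\qquad \zeta(M-k)=w_N, \tag{21}$$

for some $\sigma_r^2\ge0$. Thus $\zeta$ is convex and nondecreasing, with $\zeta(0)=0$. By (20) and Jensen's inequality, $v_N\le1$. The increments of $\zeta$ below $M-k/2$ are therefore at most $2/k$. Hence (13) gives $\zeta(|\mathcal T_{bl}\cap\mathcal T_{bl'}|)=w_N+O_p(\Delta)$.

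Now condition on the $Z$'s. The errors in $\mathcal I^\circ_{bl}$ enter every $\xi_{bl'}$ symmetrically. In the cross term of $E(W_i^0)^2$, we may therefore replace $H_N(\epsilon_i-\xi_{bl})$ by its average over $\mathcal I^\circ_{bl}$. That average is within $Ck^{-1/2}$ of $-\psi_N(\xi_{bl})$ in $L^2$. Consequently,

$$3E\{(W_i^0)^2\mid Z_1,\dots,Z_N\}=1-2w_N+\frac{v_N+(K-2)w_N}{K-1}+O_p(N^{-c})=\rho_N+O_p(N^{-c}).$$

Groups whose bin indices differ by at least two involve disjoint sets of errors. Hoeffding's inequality, applied separately to the even and odd groups, proves (8). The same argument with $E(\mathbf u_i\mathbf u_i^{\rm T}\mid Z_i)$ replaced by 1 proves the claim about $\widehat\rho$. ■

### A.5 Proof of Lemma 4

**Proof** We first show that, for independent and identically distributed $V_1,V_2,V_3$,

$$EG^2(V_1-V_2)\le3E\{G(V_1-V_2)G(V_1-V_3)\}. \tag{22}$$

Order the three values, and let $x\ge y\ge0$ be the larger and smaller adjacent gaps. Put $a_1=G(x)$, $a_2=G(y)$ and $a_3=G(x+y)$. Since $G$ is odd, symmetrizing over the indices reduces (22) to the pointwise inequality

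$$a_1^2+a_2^2+a_3^2\le3(a_1a_3+a_2a_3-a_1a_2). \tag{23}$$

Applying (9) to the errors gives

$$0\le a_3-a_1=2\,\mathrm{pr}(x<\epsilon-\epsilon'\le x+y)\le4a_2.$$

The right side of (23) minus its left side is concave in $a_3$. At $a_3=a_1$ it equals $a_1^2-a_2^2$. At $a_3=a_1+4a_2$ it equals $(a_1-a_2)(a_1+5a_2)$. Both are nonnegative, which proves (22).

(i) Take a fourth copy $X_4$, and consider the Hoeffding decomposition of the centered variable

$$F=G(X_1+X_2-X_3-X_4).$$

By symmetry, its four first-order components have a common variance $s_1$. The components indexed by $\{1,2\}$ and $\{3,4\}$ have a common variance $s_2$. The other four second-order components have a common variance $s_3$.

The variables $V_1=X_1-X_3$ and $V_2=X_4-X_2$ are independent and identically distributed, and $F=G(V_1-V_2)$. Thus (22) gives

$$4s_1+2s_2+4s_3\le EF^2\le3E[\{E(F\mid X_1,X_3)\}^2]=6s_1+3s_3.$$

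It follows that $s_2\le s_1$. Since $\psi(X_1+X_2)=E(F\mid X_1,X_2)$, we obtain

$$E\psi^2(X_1+X_2)=2s_1+s_2\le3s_1=3E\{\psi(X_1+X_2)\psi(X_1+X_3)\}.$$

(ii) For $K=2$, $w_N=0$ and $0\le v_N\le1$. For $K\ge3$, apply (i) with $X_i$ equal to $M^{-1}$ times a sum of $M/2$ errors. This gives $\zeta(M/2)\ge v_N/3$. Since $M-k\ge M/2$, monotonicity and convexity in (21) yield

$$\frac{v_N}3\le w_N\le\frac{K-2}{K-1}v_N.$$

Substituting in (5) and using $v_N\le1$ proves both bounds.

(iii) Inequality (22) and Jensen's inequality give

$$EG^2(\xi-\xi')\le v_N\le3EG^2(\xi-\xi').$$

The function $G$ is continuous and nondecreasing, and vanishes only at zero. Thus $v_N\to0$ exactly when $\xi-\xi'\to0$ in probability, which is equivalent to (4) by Section A.2. If $t\,\mathrm{pr}(|\epsilon|>t)\to\infty$, then (15) gives $|\xi-\xi'|\to\infty$ in probability. Hence $EG^2(\xi-\xi')\to1$ and $v_N\to1$. ■

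### A.6 Proofs of Theorems 5, 6 and 8

**Proof** Conditions (C2), (C3) and (C5) give $\widehat{\boldsymbol\Theta}^{\rm T}\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Theta}-\boldsymbol\Theta=O_p(N^{-c})$ and $\Theta_{jj}\ge1/\Sigma_{jj}\ge c$. By Lemma 3, $12J_N^2\widehat\omega_j^2/\Theta_{jj}=1+O_p(N^{-c})$. By Lemma 4, $\rho_N$ is bounded away from zero and infinity. Therefore, uniformly in $j$,

$$\frac{T_j}{\sqrt{\rho_N}}=\frac1{\sqrt N}\sum_i\Big(\frac3{\rho_N\Theta_{jj}}\Big)^{1/2}(\boldsymbol\Theta\mathbf u_i)_jW_i+O_p(N^{-c}). \tag{24}$$

The leading term is $\prec1$, so (24) also holds with $\widehat\rho$ on the left.

Given the $Z$'s and the errors, the summands are independent and centered, with sub-Gaussian parameter $N^{o(1)}$. By (8), the covariance matrix of the normalized sum is within $O_p(N^{-c})$ of the correlation matrix of $\boldsymbol\Theta$. Lyapunov's theorem proves Theorem 5.

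It follows that

$$\mathrm{pr}(|T_j|\le z)=2\Phi(z/\sqrt{\rho_N})-1+o(1).$$

Also, the oracle limit holds exactly when $\rho_N\{f^*(0)/J_N\}^2\to1$. For $K=2$ both factors are at least one. Theorem 6 now follows from Lemmas 1 and 4.

For maxima, we use three published bounds:

- The Gaussian approximation error over rectangles is at most $C\{D_N^2\log^7(pN)/N\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1). The moment parameter $D_N$ is $N^{o(1)}$ here.
- For variances bounded above and away from zero, changing a covariance matrix by at most $\varepsilon$ entrywise changes the distribution function of a Gaussian maximum by at most $C\varepsilon^{1/3}\{1\vee\log(2p/\varepsilon)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2).
- Such a maximum falls in an interval of length $\varepsilon$ with probability at most $C\varepsilon\{1\vee\log(2p/\varepsilon)\}^{1/2}$ (Chernozhukov et al., 2015, Corollary 1).

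Applying these to the coordinates in (24) and their negatives gives

$$\sup_t|\mathrm{pr}(T_{\mathcal G}/\sqrt{\rho_N}\le t)-\mathrm{pr}(\mathcal M\le t)|\to0,$$

and likewise with $\widehat\rho$.

Let $c_0(\alpha)$ be the $(1-\alpha)$-quantile of $\mathcal M$. The comparison bound also gives a sequence $\varepsilon_N\to0$ such that, with probability tending to one,

$$c_0(\alpha+\varepsilon_N)\le\overline c_{\mathcal G}(\alpha)\le c_0(\alpha-\varepsilon_N).$$

This proves part (i) of Theorem 8. Part (ii) follows because $\rho_N\le1$. For part (iii), Gaussian concentration gives $\mathcal M=E\mathcal M+O_p(1)$ and $c_0(\alpha/2)=E\mathcal M+O(1)$. The coverage is at most

$$\mathrm{pr}\{\sqrt{1+v_N}\,\mathcal M\le c_0(\alpha/2)\}+o(1),$$

which tends to zero along the stated subsequences. Their existence follows from Lemma 4(iii). ■

### A.7 Proof of Proposition 9

**Proof** By scaling, take standard Cauchy errors. Then $\xi$ is standard Cauchy, so

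$$f^*(0)=\frac1{2\pi},\qquad Ef^*(\xi-\xi')=\frac1{4\pi},\qquad \psi_N(x)=\frac2\pi\arctan(x/3).$$

Suppose two averages share a fraction $t$ of their errors. Their common part is $tX$ with $X$ standard Cauchy, and the conditional mean of $\psi_N$ is $(2/\pi)\arctan(aX)$, where $a=t/(4-t)$.

Put $\vartheta=2\arctan(aX)$. The Poisson integral formula gives

$$E\cos(r\vartheta)=\{(1-a)/(1+a)\}^r=(1-t/2)^r.$$

Using $\vartheta^2=\pi^2/3+4\sum_{r\ge1}(-1)^r\cos(r\vartheta)/r^2$, we obtain $\zeta(tM)=1-\Lambda(1-t/2)$. Take $t=1$ and $t=(K-2)/(K-1)$ in (5). ■

### A.8 Proof of Theorem 10

**Proof** Stability gives $Ef^*(\xi-\xi')\asymp k^{1-1/\nu}=o(B^{-1})$. Hence $J_N\sim f^*(0)/B$, and the second limit follows from Theorem 5.

For the unsplit estimator, reuse the earlier notation with a single fold of size $N$ and bins of size $k'=N/B$. Now $e_i=\epsilon_i-\bar\epsilon_{b(i)}+r_i$, and the $\widehat{\mathbf x}_i$ sum to zero in each bin. Put $\tau=(k')^{1/\nu-1}$. The assumption gives $\tau^{-\nu}=O(B^{-2}N^{-c})$.

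For $i,i'$ in different bins, let $V_{ii'}$ be $\bar\epsilon_{b(i')}-\bar\epsilon_{b(i)}$ with the terms in $\epsilon_i$ and $\epsilon_{i'}$ deleted. It is independent of these two errors and has density at most $C/\tau$. Moreover,

$$e_i-e_{i'}=V_{ii'}+(1-1/k')(\epsilon_i-\epsilon_{i'})+r_i-r_{i'}. \tag{25}$$

For fixed $\mathbf t$, write

$$BN\{Q(\boldsymbol\beta_0+\mathbf t/\sqrt N)-Q(\boldsymbol\beta_0)\}=-B\sqrt N\,\mathbf t^{\rm T}\mathbf S(\boldsymbol\beta_0)+\frac BN\sum_{i\ne i'}R_{ii'},$$

where

$$R_{ii'}=2\int_0^{\mathbf d_{ii'}^{\rm T}\mathbf t/\sqrt N}\{I(e_i-e_{i'}\le y)-I(e_i-e_{i'}\le0)\}\,dy\ge0.$$

Condition on the covariates. By (25), pairs in different bins contribute at most $CL^2B/\tau=o_p(1)$ in mean. Pairs in the same bin contribute mean

$$2\{f^*(0)+o_p(1)\}N^{-1}\sum_i(\widehat{\mathbf x}_i^{\rm T}\mathbf t)^2.$$

By the matching bound, their variance is at most $C(B/N)^2k'\cdot Nk'L^3N^{-3/2}=CL^3N^{-1/2}$. The remainder therefore converges in probability to $2f^*(0)\mathbf t^{\rm T}\boldsymbol\Sigma\mathbf t$.

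Constants within a bin do not affect the score. Thus

$$B\sqrt N\,\mathbf S(\boldsymbol\beta_0)=\frac2{\sqrt N}\sum_i\widehat{\mathbf x}_i(\phi_i^{\rm w}+B\Gamma_i),$$

where

$$\phi_i^{\rm w}=\frac1{k'}\sum_{b(i')=b(i)}\mathrm{sign}(e_i-e_{i'}),\qquad \Gamma_i=\frac1N\sum_{b(i')\ne b(i)}\{\mathrm{sign}(e_i-e_{i'})-\mathrm{sign}(\bar\epsilon_{b(i')}-\bar\epsilon_{b(i)})\}.$$

A summand of $\Gamma_i$ vanishes unless $|V_{ii'}|\le|\epsilon_i-\epsilon_{i'}|+1$. Hence, given the $Z$'s,

$$E\Gamma_i^2\le2E|\Gamma_i|\le CE\min\{1,(|\epsilon-\epsilon'|+1)/\tau\}\le C\tau^{-\nu}=o(B^{-2}).$$

In $BN^{-1/2}\sum_i\widehat{\mathbf x}_i\Gamma_i$, the part involving the $\mathbf u_i$ is centered and has variance $o(1)$. The part involving the $\boldsymbol\mu_i$ has absolute mean $o(\sqrt N/B^2)=o(1)$.

Step 3 of Section A.3, now with $\bar{\boldsymbol\mu}_b=0$, gives $N^{-1/2}\sum_i\boldsymbol\mu_i\phi_i^{\rm w}=o_p(1)$. The $\phi_i^{\rm w}$ sum to zero in each bin. They converge in mean square, uniformly in $i$, to $2F_\epsilon(\epsilon_i)-1$, where $F_\epsilon$ is the error distribution function. Therefore

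$$B\sqrt N\,\mathbf S(\boldsymbol\beta_0)=\frac4{\sqrt N}\sum_i\mathbf u_i\{F_\epsilon(\epsilon_i)-1/2\}+o_p(1).$$

The convexity argument of Pollard (1991) now gives

$$\sqrt N(\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0)=\frac1{\sqrt Nf^*(0)}\sum_i\boldsymbol\Theta\mathbf u_i\{F_\epsilon(\epsilon_i)-1/2\}+o_p(1),$$

which proves the first limit. ■
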